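# Ranking and Optimizing Market Scoring Rules Under Risk Bias

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the deviation between the reports and the beliefs of myopic expected-utility agents in smooth, strictly proper market scoring rules (MSRs) with positive depth. Karimi and Dimitrov (2018) compare two MSRs on a binary event through a condition on the agent's utility. We show that this comparison is equivalent to a pointwise comparison of market depth, for each risk-averse or mildly risk-seeking agent whose utility is not affine near zero. We then consider three or more outcomes, with deviation measured by any norm or by Kullback–Leibler divergence. Here one MSR has no more deviation than another, for all agents with risk aversion between zero and a given positive bound, if and only if the two MSRs are identical. For a single risk-averse agent with positive risk aversion at zero, uniformly lower deviation still implies lower depth. Finally, we maximize the guaranteed depth between pairs of outcomes, subject to a worst-case total variation deviation of at most $D\le 1/3$ among risk-averse and risk-seeking agents with bounded risk preferences. A quadratic MSR is optimal, and the optimal depth does not depend on the number of outcomes.

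**Key words:** prediction markets, market scoring rules, risk aversion, market depth, market liquidity, quadratic scoring rule

## 1. Introduction

Firms use prediction markets to collect their employees' forecasts of demand and of project completion dates (Cowgill and Zitzewitz 2015). When few people trade, the organizer can subsidize the market through a market scoring rule (MSR). The organizer must then decide how much liquidity to supply. Prices move less in a deep market, but an agent must bear more risk to bring the price to her belief. An agent who is not risk neutral therefore reports something other than what she believes.

Karimi and Dimitrov (2018) call this gap *deviation* and analyze it for binary events. Their Theorem 1 gives a necessary and sufficient condition, in terms of the agent's marginal utilities, for one MSR to have lower deviation than another. Their Theorem 3 states that higher deviation implies higher market depth. They also compare three families of MSRs numerically. They leave open the effect of using other norms, and the problem of finding the most liquid MSR among all MSRs.

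For the regular MSRs defined in Section 2.1, our contributions are as follows.

1. We remove the utility function from the binary comparison. For any one risk-averse or mildly risk-seeking agent whose utility is not affine near zero, lower deviation is equivalent to lower depth (Theorem 1).
2. We find the necessary and sufficient condition with three or more outcomes, for every norm and for Kullback–Leibler divergence. If the population contains all agents with risk aversion between zero and some positive bound, then no two distinct MSRs can be ranked (Theorem 2). This includes two logarithmic MSRs with different liquidity parameters.
3. We extend the implication from deviation to depth to any number of outcomes and to all of these measures. It requires only one risk-averse agent with positive risk aversion at zero (Theorem 3).
4. We solve the optimization over all regular MSRs, for every number of outcomes. The objective is the least depth between a pair of outcomes, and the tolerance on total variation deviation is at most $1/3$ (Theorem 4).

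For a practitioner, the last result is a formula. Suppose agents are risk averse with Arrow–Pratt measure at most $\alpha$. A quadratic MSR with parameter $b=27D/(16\alpha)$ then keeps the reported probability of every event within $D\le1/3$ of the agent's belief. No regular MSR with this property improves on its guaranteed depth by a factor greater than $(1+D)/(1-D)$.

## 2. Related Work and Background

Section 2.1 defines MSRs, and Sections 2.2 and 2.3 review the work on risk and on liquidity. Section 2.4 presents the model.

### 2.1. Scoring Rules and Market Scoring Rules

Let $\Omega=\{1,\dots,n\}$ with $n\ge2$. Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, and $V=\{v\in\mathbb R^n:\sum_i v_i=0\}$. A scoring rule $X:\Delta\to[-\infty,\infty)^n$ pays $X_i(r)$ for the report $r$ when outcome $i$ occurs. It is *strictly proper* if $p\cdot X(p)>p\cdot X(r)$ whenever $r\ne p$, where $0\cdot(-\infty)=0$ (Gneiting and Raftery 2007).

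The corresponding MSR (Hanson 2003) pays the vector
$$x=X(r)-X(q)$$
to an agent who moves the market estimate from $q$ to $r$. Two scoring rules define the same MSR when they differ by a constant vector.

We call a strictly proper rule, and its MSR, *regular* if:

- each $X_i$ is continuous on $\Delta$ and is finite where $r_i>0$;
- $X$ is continuously differentiable on $\Delta^\circ$, with derivative $H_X(r):V\to\mathbb R^n$;
- $v\cdot H_X(r)v>0$ for all $r\in\Delta^\circ$ and all nonzero $v\in V$.

All MSRs in this paper are regular. Examples are the logarithmic MSR (LMSR), $X_i=b\ln r_i$, the quadratic MSR (QMSR), $X_i=b(2r_i-\sum_jr_j^2)$, and the spherical MSR.

### 2.2. Risk Aversion in Scoring Rules and Market Scoring Rules

It is well known that an agent reports her belief reweighted by her marginal utilities (Kadane and Winkler 1988, Chakraborty and Das 2015). Peysakhovich and Plagborg-Møller (2012) describe the resulting distortion with many outcomes, and Chambers et al. (2019) characterize reports under more general preferences. These studies describe behavior under a given rule.

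Other studies compare or design rules. Bickel (2007) finds that, among the three classical rules, the logarithmic rule is often the least affected by nonlinear utility. His setting has no market estimate. Dudík et al. (2017) expand the bias of equilibrium prices for small liquidity, with many outcomes and exponential utilities. Our proofs of Theorems 2 and 3 begin with first-order expansions of a similar kind. Liu and Saona (2026) design optimal scoring rules for an agent whose exponential utility is known. Our organizer knows only bounds on risk preferences.

### 2.3. Liquidity Measures in Cost-function Prediction Markets

Let $G(r)=r\cdot X(r)$. The MSR is equivalent to a market maker with cost function $C(s)=\max_r\{s\cdot r-G(r)\}$ (Abernethy et al. 2013). Like Bhaskara et al. (2023), we measure liquidity by the Hessian of $G$.

**Definition 1 (Market depth).** The depth of $X$ at $r\in\Delta^\circ$ in the direction $v\in V$ is $\rho^X(r;v)=v\cdot H_X(r)v$. The *guaranteed depth* of $X$ is
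$$\rho_{\min}(X)=\inf\{\rho^X(r;e_i-e_j):r\in\Delta^\circ,\ i\ne j\}.$$

Thus $\rho^X(r;e_i-e_j)$ is the rate at which the share difference $s_i-s_j$ grows as probability moves from $j$ to $i$. Chen and Pennock (2007) and Karimi and Dimitrov (2018) use the depth of a single security. By convex duality, this is
$$\left(\partial^2C/\partial s_i^2\right)^{-1}=\min\{\rho^X(r;v):v\in V,\ v_i=1\}.\tag{1}$$

For $n=2$ the two notions agree. In that case we identify a distribution with its first coordinate and write $\rho^X(r)=\rho^X(r;e_1-e_2)$. The idea of guaranteeing a depth at all prices appears in Chen and Pennock (2007, Theorem 9), who trade it against the market maker's loss.

### 2.4. Model Set-up

An agent has a belief $p\in\Delta^\circ$ and faces a market estimate $q\in\Delta^\circ$. Her utility $u:\mathbb R\to\mathbb R$ is twice continuously differentiable, satisfies $u'>0$, and is concave or convex. We define $u(-\infty)$ as a limit. She is myopic, so a *report* is a maximizer over $r\in\Delta$ of
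$$\sum_ip_i\,u\big(X_i(r)-X_i(q)\big).$$
A report exists by compactness.

We describe her preferences by $\psi(t)=-\ln\big(u'(t)/u'(0)\big)$, whose derivative is her Arrow–Pratt measure. For $\alpha,\beta\ge0$, the population $\mathcal U(\alpha,\beta)$ consists of the risk-averse agents with $0\le\psi'\le\alpha$ and the risk-seeking agents with $-\beta\le\psi'\le0$.

## 3. Deviation

In this section we determine when one MSR has lower deviation than another. A *deviation measure* $d(r,p)$ is either $\|r-p\|$ for an arbitrary norm on $V$, or the square root of the Kullback–Leibler divergence, taken in either order.

**Definition 2 (Deviation).** The deviation $\mathcal F^u_X(p,q)$ is the largest value of $d(r,p)$ over the agent's reports $r$. We write $X\preceq_uY$ if $\mathcal F^u_X(p,q)\le\mathcal F^u_Y(p,q)$ for all $p,q\in\Delta^\circ$.

For a binary event and two given MSRs, we call an agent *mildly risk seeking* if $-\beta\le\psi'\le0$ for some $\beta$ satisfying
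$$\beta\sup_{0<r<1}r(1-r)\max\{\rho^X(r),\rho^Y(r)\}<1.\tag{2}$$
For LMSRs this says that $\beta b<1$. Theorem 1 shows that the organizer can rank two binary markets without knowing the agent's utility.

**Theorem 1.** *Let $n=2$, let $X$ and $Y$ be regular, and fix any deviation measure. Let $u$ be risk averse or mildly risk seeking, and not affine on any neighborhood of $0$. Then*
$$X\preceq_uY\iff\rho^X(r)\le\rho^Y(r)\ \text{ for all }r\in(0,1).$$

The implication from right to left is essentially Corollary 1 of Karimi and Dimitrov (2018). Their proof of their Theorem 3 uses the converse of that corollary without establishing it. Theorem 1 supplies the converse from the behavior of a single agent.

Neither hypothesis on $u$ can be dropped. An agent whose utility is affine near $0$ is truthful in every MSR with sufficiently small payoffs, whatever its depth.

For the other hypothesis, take $u(t)=e^t$, $p=q=0.9$, and the LMSR with $b=2$. Expected utility is $r^2/0.9+(1-r)^2/0.1$, so the agent reports $0$ and $|r-p|=0.9$. Now add depth on $(0.9,1)$ until some report there has expected utility above $10$. All her reports then exceed $0.9$, and $|r-p|\le0.1$. The cited corollary therefore also needs a restriction on risk seeking.

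With more outcomes, a report can miss the belief in many directions, and the direction depends on the shape of the utility function. Theorem 2 shows that this rules out every nontrivial ranking, however small the bound on risk aversion.

**Theorem 2.** *Let $n\ge3$, let $X$ and $Y$ be regular, and fix any deviation measure and any $\alpha>0$. Then $X\preceq_uY$ for every $u\in\mathcal U(\alpha,0)$ if and only if $X$ and $Y$ are the same MSR.*

To illustrate, use the total variation distance $\max_E|r(E)-p(E)|$. Let $p=(0.5,0.4,0.1)$ and $q=(0.25,0.3,0.45)$. A truthful report in the LMSR pays about $b(0.69,0.29,-1.50)$. Suppose $\psi$ rises from $0$ to a small $\varepsilon$ on $[0.4b,0.5b]$ and is constant elsewhere. By (A5) in the appendix, the deviation is $0.25\varepsilon+o(\varepsilon)$. If the liquidity parameter is doubled, the same agent's deviation *falls* to $0.09\varepsilon+o(\varepsilon)$.

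## 4. Deviation and Liquidity

Section 4.1 identifies a relation between deviation and depth that holds for any number of outcomes. Section 4.2 finds the deepest market that meets a bound on deviation.

### 4.1. Market Depth and Deviation

By Theorem 2, lower depth need not give lower deviation when $n\ge3$. The other implication remains true. We prove it by examining beliefs close to the market estimate.

**Theorem 3.** *Let $n\ge2$, let $X$ and $Y$ be regular, and fix any deviation measure. If $X\preceq_uY$ for one concave $u$ with $u''(0)<0$, then $\rho^X(r;v)\le\rho^Y(r;v)$ for all $r\in\Delta^\circ$ and $v\in V$.*

By (1), every individual security is then at least as deep in $Y$ as in $X$.

Distinct MSRs can satisfy this hypothesis. In the LMSR, an agent with $\psi(t)=\alpha t$, $\alpha>0$, reports the logarithmic pool (Chakraborty and Das 2015)
$$r_i\propto p_i^{1-\theta}q_i^{\theta},\qquad\theta=\frac{\alpha b}{1+\alpha b}.\tag{3}$$
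The derivative of $\mathrm{KL}(r\|p)$ in $\theta$ is $\theta\operatorname{Var}_r(\ln(q/p))\ge0$. Under this measure, her deviation is nondecreasing in $b$.

### 4.2. Optimizing Market Depth and Report Deviation

An organizer who cannot rank markets agent by agent can still control the worst case. In this subsection $d$ is the total variation distance, which equals $|r-p|$ for a binary event. Let $\mathrm{DevMax}(X)$ be the supremum of $\mathcal F^u_X(p,q)$ over $u\in\mathcal U(\alpha,\beta)$ and $p,q\in\Delta^\circ$. We consider the program
$$\max_{X\text{ regular}}\ \rho_{\min}(X)\qquad\text{subject to}\qquad\mathrm{DevMax}(X)\le D.\tag{P}$$
Program (CP) of Karimi and Dimitrov (2018) imposes this deviation constraint within one binary family. It also caps the subsidy, which we do not.

Write $\ell(s)=\ln(s/(1-s))$. For $0<s<1-D$, define
$$\varphi(s)=\ell(s+D)-\ell(s),\qquad m_+=\min_s\frac{\varphi(s)}{s},\qquad m_-=\min_s\frac{\varphi(s)}{s+D}.$$
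Theorem 4 reduces (P) to these two scalar minimizations.

**Theorem 4.** *Let $n\ge2$ and $0<D\le1/3$, and let $\alpha,\beta\ge0$ not both be zero. With $m_\pm/0=\infty$, the optimal value of (P) is*
$$\rho^*=\min\left\{\frac{m_+}{\alpha},\frac{m_-}{\beta}\right\}.$$
*It is attained by the QMSR with $b=\rho^*/4$, which is the only optimal MSR when $n=2$. Moreover,*
$$m_-\le\frac{27D}{4}\le m_+\le\frac{1+D}{1-D}\,m_-.\tag{4}$$

The value $\rho^*$ does not depend on $n$, although the constraint covers all $2^n$ events. As an example, take $D=0.05$, $\beta=0$, and the bound $\alpha=0.046204$ used by Karimi and Dimitrov (2018). Then $m_+\approx0.351$, $\rho^*\approx7.6$, and $b\approx1.9$.

Their numerical comparison favors the LMSR. However, when $\alpha>0$ and the market estimate is unrestricted, no LMSR meets any deviation bound below $1$. In (3), fix $p$ near $e_2$ and let $q\to e_1$. Then $r\to e_1$, so $\mathrm{DevMax}=1$ for every $b>0$.

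Theorem 4 also bears on the single-security depth (1). No feasible MSR guarantees more than $\rho^*$ in that sense, and the optimal QMSR guarantees $\rho^*n/(2n-2)$ on $\Delta^\circ$. For that objective it is exactly optimal when $n=2$, and within a factor of two for every $n$.

## 5. Conclusion

For binary events, under the conditions of Theorem 1, ranking MSRs by deviation is the same as ranking them by depth. With three or more outcomes, no regular MSR improves on another for every agent with bounded risk aversion. A worst-case criterion still selects a market: for total variation tolerances up to $1/3$, a quadratic MSR has the greatest guaranteed depth.

We have not solved (P) for larger tolerances, or found the exact optimum for single-security depth when $n\ge3$. It would also be useful to characterize the rankings that are possible in narrower populations, such as agents with exponential utility.

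## Appendix A: Proofs

Functions of a real variable act on vectors coordinatewise. An event $E$ is *nontrivial* if $\emptyset\ne E\ne\Omega$. Its indicator vector is $\mathbf 1_E$, and $\mathbf 1=\mathbf 1_\Omega$.

Properness gives $r\cdot H_X(r)v=0$ for $r\in\Delta^\circ$. Hence $DG(r)v=v\cdot X(r)$, and the form $w\cdot H_X(r)v=D^2G(r)(v,w)$ is symmetric and positive definite. In particular, $H_X(r)$ is a bijection from $V$ onto $r^\perp$.

For every deviation measure and every $\pi\in\Delta^\circ$, there is a norm $\|\cdot\|_\pi$ such that
$$d(r,p)=(1+o(1))\,\|r-p\|_\pi\qquad\text{as }r,p\to\pi.\tag{A1}$$
It is the given norm, or $(\sum_iv_i^2/2\pi_i)^{1/2}$ in the Kullback–Leibler case.

Lemma 1 is the known first-order condition discussed in Section 2.2. We include a proof that accounts for boundary reports.

**Lemma 1.** *Consider the equation*
$$p_i\propto r_i\,e^{\psi(x_i)},\qquad x=X(r)-X(q),\quad r\in\Delta^\circ.\tag{A2}$$

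*i) If $u$ is concave, the report is unique and is the unique solution of (A2).*

*ii) If $u$ is convex and $X$ or $\psi$ is bounded, every report solves (A2).*

*Proof.* i) Let $r$ solve (A2), so that $p_iu'(x_i)=cr_i$ with $c>0$. Let $r'\ne r$ have payoff $x'$. Concavity and strict properness give
$$p\cdot u(x')\le p\cdot u(x)+c\,r\cdot\big(X(r')-X(r)\big)<p\cdot u(x).$$
So any solution is the unique report.

For existence, let $B\ge0$ bound all payoffs from above, and choose $M>u'(-B/\min_jp_j)$. Map $r\in\Delta$ to the distribution proportional to $p_i\min\{u'(x_i),M\}$, taking limits where $x_i=-\infty$. This map is continuous with values in $\Delta^\circ$. By Brouwer's theorem it has a fixed point $r\in\Delta^\circ$.

If $u'(x_i)\ge M$ at this point, then $r_i\ge p_i$ and $x_i<-B/p_i$. This gives $r\cdot x<0$, contrary to properness. The truncation is therefore inactive, and $r$ solves (A2).

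ii) A report $r$ has finite payoffs, because either $X$ is bounded or $u(-\infty)=-\infty$. Write $p_iu'(x_i)=c\pi_i$ with $\pi\in\Delta^\circ$ and $c>0$. By convexity, reporting $\pi$ instead of $r$ gains at least $c\,\pi\cdot(X(\pi)-X(r))$. This is positive unless $r=\pi$. □

**Lemma 2.** *Let $n\ge3$. For $p\in\Delta^\circ$, put $(\Sigma_pz)_i=p_i(z_i-p\cdot z)$ and $N_p(z)=\|\Sigma_pz\|_p$. For almost every $p$, the seminorm $N_p$ is differentiable at $\mathbf 1_E$ for every nontrivial $E$, and none of its partial derivatives there is zero.*

*Proof.* In the Kullback–Leibler case, $N_p(z)^2=\frac12\operatorname{Var}_p(z)$. This is positive at $\mathbf 1_E$, and its $i$th partial derivative there is $p_i(\mathbf 1_E(i)-p(E))\ne0$.

For a fixed norm, fix $E$ and use the coordinates $p=\theta\mu+(1-\theta)\nu$. Here $\theta=p(E)$, and $\mu,\nu$ are the conditional distributions on $E$ and on its complement. Then $\Sigma_p\mathbf 1_E=\theta(1-\theta)(\mu-\nu)$.

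The vectors $\mu-\nu$ fill an open subset of the affine hyperplane $\{v\in V:\sum_{i\in E}v_i=1\}$. The points at which the norm is not differentiable form a null cone in $V$, and such a cone meets this hyperplane in a null set. So for almost every $(\mu,\nu)$ the norm has a gradient $\zeta$, the same at all positive multiples of $\mu-\nu$.

By homogeneity, $\zeta\cdot(\mu-\nu)=\|\mu-\nu\|>0$. The chain rule gives
$$\partial_iN_p(\mathbf 1_E)=p_i\big(\zeta_i-\zeta\cdot\nu-\theta\|\mu-\nu\|\big),$$
which vanishes for at most one $\theta\in(0,1)$. Apply Fubini's theorem and take the union over the finitely many $E$ and $i$. □

**Lemma 3.** *Let $n\ge3$ and $p\in\Delta^\circ$. Let $N$ be a seminorm on $\mathbb R^n$ that vanishes exactly on the constant vectors and has the differentiability property of Lemma 2. Let $T$ be a diagonalizable matrix with positive eigenvalues such that $T\mathbf 1=\mathbf 1$ and $p^\top T=p^\top$. If*
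$$N(\chi(Ty))\le N(\chi(y))\quad\text{for all }y\in\mathbb R^n\text{ and all nondecreasing }\chi:\mathbb R\to\mathbb R,\tag{A3}$$
*then $T=I$.*

*Proof.* **Step 1: the limit of $T^k$.** Taking $\chi(t)=t$ shows that no eigenvalue exceeds $1$. Hence $T^k$ converges to a projection $\Pi$ onto the fixed space of $T$, with $\Pi\mathbf 1=\mathbf 1$ and $p^\top\Pi=p^\top$. It suffices to show that $\Pi=I$.

Every $T^k$ satisfies (A3), so $\Pi$ satisfies it for continuous $\chi$. Only finitely many values of $\chi$ enter (A3), so by interpolation $\Pi$ satisfies it for all nondecreasing $\chi$.

Let $y\ge0$ and $\chi(t)=\min\{t,0\}$. Then (A3) makes $\chi(\Pi y)$ constant. The constant cannot be negative, since $p\cdot\Pi y=p\cdot y\ge0$. Thus $\Pi$ has nonnegative entries.

**Step 2: $\Pi$ fixes a nonconstant vector.** Let $z$ minimize $N$ on the compact set $Z=\{z:\min_iz_i=0,\ \max_iz_i=1\}$. We claim that
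$$N(z)<N(\mathbf 1_E)\quad\text{for every nontrivial }E.\tag{A4}$$
The gradient $\gamma$ of $N$ at $\mathbf 1_E$ satisfies $\gamma\cdot\mathbf 1_E=N(\mathbf 1_E)>0$ and $\gamma\cdot\mathbf 1=0$. If $|E|\ge2$, slightly lower a coordinate $i\in E$ with $\gamma_i>0$. Otherwise the complement of $E$ has at least two elements, because $n\ge3$, and we slightly raise a coordinate $j\notin E$ with $\gamma_j<0$. Either change stays in $Z$ and lowers $N$. This proves (A4).

Suppose $\Pi$ fixes only constants. Then $\Pi=\mathbf 1p^\top$, so some power $P=T^k$ has all entries positive. Choose $i,j$ with $z_i=1$ and $z_j=0$, and let $y^0=e_i-ce_j$.

For $c=p_i/p_j$, the vector $Py^0$ has $p$-mean zero, and it is nonzero because $P$ is invertible. It therefore has entries of both signs. Each of its entries vanishes for only one value of $c$. So for some nearby $c>0$, the vector $Py^0$ has entries of both signs and no zero entry. Let $E$ index its positive entries.

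Put $y=y^0+\varepsilon z$ and $\chi(t)=\min\{1,\max\{0,t/\varepsilon\}\}$. For small $\varepsilon>0$ we have $\chi(y)=z$ and $\chi(Py)=\mathbf 1_E$. Then (A3) for $P$ contradicts (A4).

**Step 3: $\Pi$ fixes an indicator.** If $\Pi w=w$, nonnegativity gives $\Pi w^+\ge w^+$, where $w^+$ is the positive part. The two sides have the same $p$-mean, so they are equal. Apply this to a nonconstant fixed vector minus its second largest distinct value. We obtain $\Pi\mathbf 1_E=\mathbf 1_E$ for some nontrivial $E$.

**Step 4: $\Pi=I$.** Let $\gamma$ be the gradient of $N$ at this $\mathbf 1_E$. Fix $y$ and a nondecreasing $\chi$. Choose $M$ bounding the entries of $y$ and $\Pi y$ in absolute value, and choose $L>2M$.

For small $\eta>0$, some nondecreasing function equals $\eta\chi(t)$ on $[-M,M]$ and $1+\eta\chi(t-L)$ on $[L-M,L+M]$. Apply (A3) for $\Pi$ to this function and to $y+L\mathbf 1_E$:
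$$N\big(\mathbf 1_E+\eta\chi(\Pi y)\big)\le N\big(\mathbf 1_E+\eta\chi(y)\big).$$
Differentiating at $\eta=0$ gives $\gamma\cdot\chi(\Pi y)\le\gamma\cdot\chi(y)$. Replacing $y$ by $-y$ and $\chi(t)$ by $-\chi(-t)$ gives the reverse inequality. Equality therefore holds, and it extends to differences of nondecreasing functions.

Let $y$ have distinct entries, and let $\chi$ be the indicator of the point $y_i$. Then $\gamma\cdot\chi(\Pi y)=\gamma_i\ne0$, so $y_i$ is an entry of $\Pi y$. Hence $\Pi y$ is a rearrangement of $y$. So $\Pi$ preserves the Euclidean norm on a dense set, and therefore everywhere. An injective projection is the identity. □

**Lemma 4.** *Let $0<D\le1/3$.*

*i) $\varphi\ge4D$, and $\varphi(s)\ge\varphi(\frac12)e^{2s-1}$ for $s\le\frac12$.*

*ii) The minimum $m_+$ is attained at some $s_+\ge\frac12$, and $m_-$ is attained at some $s_->\frac{1-D}2\ge D$.*

*iii) The inequalities (4) hold.*

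*Proof.* We have $\varphi(s)=\int_s^{s+D}\frac{dt}{t(1-t)}\ge4D$. The function $\varphi$ is log-convex, being an integral of translates of a log-convex function. It is symmetric about $(1-D)/2$ and tends to infinity at both ends of its domain. Both minima are therefore attained.

i) By log-convexity it suffices to show that $\varphi'(\frac12)\le2\varphi(\frac12)$. With $z=2D\le2/3$, this reads
$$f(z):=\operatorname{artanh}z-\frac{z^2}{1-z^2}\ge0.$$
The derivative $f'(z)=(1-2z-z^2)/(1-z^2)^2$ is first positive and then negative. Also $f(0)=0$ and $f(\frac23)=\frac12\ln5-\frac45>0$. The claim follows.

ii) Since $e^{2s-1}\ge2s$, part (i) gives $\varphi(s)/s\ge2\varphi(\frac12)$ for $s\le\frac12$. This proves the first claim. For $s\le(1-D)/2$ we have $\varphi'(s)\le0$, so $\varphi(s)/(s+D)$ has a negative derivative there. This proves the second.

iii) Taking $s=\frac23-D$, and using $t(1-t)\ge\frac29$ on $[\frac13,\frac23]$, gives $m_-\le27D/4$. For every $s$,
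$$\frac{\varphi(s)}s\ge\int_s^{s+D}\frac{dt}{t^2(1-t)}\ge\frac{27D}4.$$
Finally, $m_+\le m_-(s_-+D)/s_-\le m_-(1+D)/(1-D)$. □

**Proof of Theorem 1.** Properness gives $X_1'=(1-r)\rho^X$ and $X_2'=-r\rho^X$. Fix $q$, and let $x$ and $y$ be the payoffs of the report $r$ under $X$ and $Y$. The derivative of expected utility under $X$ has the sign of $\ell(p)-\Lambda_X(r)$, where
$$\Lambda_X(r)=\ell(r)+\psi(x_1)-\psi(x_2).$$
By concavity, or by (2), there is $c>0$ such that
$$\Lambda_X'(r)=\frac1{r(1-r)}+\rho^X(r)\big[(1-r)\psi'(x_1)+r\psi'(x_2)\big]\ge\frac c{r(1-r)}.$$
So $\Lambda_X$ is an increasing bijection from $(0,1)$ to $\mathbb R$, with $\Lambda_X(q)=\ell(q)$. The unique report is $r_X=\Lambda_X^{-1}(\ell(p))$. The same statements hold for $Y$.

At $p=q$ both deviations vanish. Consider $p>q$; the case $p<q$ is symmetric. Both reports exceed $q$. They are both at most $p$ if $u$ is concave, and both at least $p$ if $u$ is convex. On each side of $p$, the measure $d(r,p)$ increases strictly with $|r-p|$.

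Thus $\mathcal F^u_X(p,q)\le\mathcal F^u_Y(p,q)$ is equivalent to $\Lambda_Y(r_X)\ge\Lambda_X(r_X)$ in the concave case, and to the reverse inequality in the convex case. As $p$ ranges over $(q,1)$, so does $r_X$. In both cases, the deviation inequality for all $p>q$ is therefore equivalent to
$$|\psi(x_1)-\psi(x_2)|\le|\psi(y_1)-\psi(y_2)|\quad\text{for all }r>q.\tag{$*$}$$
This is the comparison of marginal utility ratios in Karimi and Dimitrov (2018, Theorem 1).

If $\rho^X\le\rho^Y$, integration gives $y_2\le x_2\le0\le x_1\le y_1$ for $r>q$. Since $\psi$ is monotone, $(*)$ holds.

Conversely, suppose $X\preceq_uY$ but $\rho^X>\rho^Y$ at some point, and hence on an interval $[q,q']$. For $r\in(q,q']$ we then have $x_2<y_2<0<y_1<x_1$. By $(*)$ and monotonicity, $\psi$ is constant on $[x_2,y_2]$ and on $[y_1,x_1]$. Hence $\psi'(y_1)=\psi'(y_2)=0$.

As $r$ varies, $y_1$ and $y_2$ cover a punctured neighborhood of $0$. So $u$ is affine near $0$, a contradiction. □

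**Proof of Theorem 2.** Identical MSRs have identical deviations. For the converse, fix $p$ as in Lemma 2, and write $N=N_p$, $H_X=H_X(p)$, and $H_Y=H_Y(p)$.

Let $\chi$ be bounded, nondecreasing, and continuously differentiable with bounded derivative. For small $\varepsilon>0$, the agent with $\psi=\varepsilon(\chi-\chi(0))$ belongs to $\mathcal U(\alpha,0)$. By (A2), her report satisfies $r_i\propto p_ie^{-\varepsilon\chi(x_i)}$. It tends to $p$ as $\varepsilon\to0$, and so
$$r-p=-\varepsilon\,\Sigma_p\,\chi\big(X(p)-X(q)\big)+o(\varepsilon).\tag{A5}$$
The hypothesis and (A1) now give, for every $q\in\Delta^\circ$,
$$N\big(\chi(X(p)-X(q))\big)\le N\big(\chi(Y(p)-Y(q))\big).$$
Take $q=p-\delta v$, replace $\chi(t)$ by $\chi(t/\delta)$, and let $\delta\downarrow0$. We obtain $N(\chi(H_Xv))\le N(\chi(H_Yv))$ for all $v\in V$.

Define $T$ on $\mathbb R^n=p^\perp\oplus\mathbb R\mathbf 1$ by $TH_Yv=H_Xv$ and $T\mathbf 1=\mathbf 1$. Then $p^\top T=p^\top$. Translating the argument of $\chi$ extends the last inequality to (A3) for every $y\in\mathbb R^n$. Interpolation on finite sets extends it to every nondecreasing $\chi$.

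The restriction of $T$ to $p^\perp$ is similar to $H_Y^{-1}H_X$. That operator is self-adjoint and positive definite for the inner product $w\cdot H_Yv$ on $V$. Hence $T$ is diagonalizable with positive eigenvalues, and Lemma 3 gives $T=I$.

Thus $H_X(p)=H_Y(p)$ for almost every $p$, and by continuity for every $p\in\Delta^\circ$. So $X$ and $Y$ differ by a constant vector. □

**Proof of Theorem 3.** Fix $q$, and let $a=\psi'(0)>0$. Give $V$ the inner product $\langle v,w\rangle=\sum_iv_iw_i/q_i$. The operators
$$A=a\operatorname{diag}(q)H_X(q),\qquad B=a\operatorname{diag}(q)H_Y(q)$$
map $V$ to $V$ and are self-adjoint and positive definite. They satisfy $\langle v,Av\rangle=a\rho^X(q;v)$ and $\langle v,Bv\rangle=a\rho^Y(q;v)$.

Equation (A2) defines $p$ as a continuously differentiable function of $r$. This function fixes $q$ and has derivative $I+A$ there. By the inverse function theorem and Lemma 1(i), the report for the belief $p=q+\varepsilon v$ satisfies
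$$p-r=\varepsilon\hat Av+o(\varepsilon),\qquad\hat A=(I+A^{-1})^{-1}.$$
Define $\hat B$ in the same way. By (A1), $\|\hat Av\|_q\le\|\hat Bv\|_q$ for all $v\in V$.

It follows that $\hat A\hat B^{-1}$ has no eigenvalue above $1$. This operator is similar to the self-adjoint operator $\hat B^{-1/2}\hat A\hat B^{-1/2}$, so $\hat A\le\hat B$ as quadratic forms. Inversion reverses the order of positive definite operators. Hence $I+A^{-1}\ge I+B^{-1}$, and so $A\le B$. □

**Proof of Theorem 4.** Lemma 4 proves (4). The QMSR with $b=\rho^*/4$ has guaranteed depth $\rho^*$, and its payoffs satisfy
$$x_i-x_j=\frac{\rho^*}2\,(r_i-q_i-r_j+q_j).\tag{A6}$$
By Lemma 1, every report in this market solves (A2). We first show that it is feasible, assuming $r\ne p$, and then that it is optimal.

**Step 1: risk-averse agents.** Let $E=\{i:p_i>r_i\}$, $s=r(E)$, and $t=1-s$. The deviation is $p(E)-s$, so we may assume $s<1-D$. Put $w_j=r_j/t$ for $j\notin E$, and put $w=\max_jw_j$. Let $a=\alpha\rho^*/2\le m_+/2$.

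Choose $i\in E$ maximizing $\psi(x_i)$. For $j\notin E$, equation (A2) gives $\psi(x_i)>\psi(x_j)$, and hence $x_i>x_j$. By (A6),
$$\psi(x_i)-\psi(x_j)\le\alpha(x_i-x_j)\le a(s+q_j-tw_j).$$
Using (A2), Jensen's inequality, $\sum_jw_jq_j\le w$, and $\sum_jw_j^2\ge w^2$, we get
$$\ell(p(E))-\ell(s)\le\psi(x_i)-\ln\sum_{j\notin E}w_je^{\psi(x_j)}\le a(s+w-tw^2).$$

If $s\ge\frac12$, the right side is largest over $w\in[0,1]$ at $w=1$. There it equals $2as\le m_+s\le\varphi(s)$.

If $s<\frac12$, the right side is at most $ak(s)$, where $k(s)=s+1/(4t)$. We have $k(\frac12)=1$ and
$$k'(s)-2k(s)=(2t-1)\left(1-\frac1{4t^2}\right)\ge0.$$
Hence $k(s)\le e^{2s-1}$. Since $a\le m_+/2\le\varphi(\frac12)$, Lemma 4(i) gives $ak(s)\le\varphi(s)$.

In both cases $p(E)\le s+D$.

**Step 2: risk-seeking agents.** Now let $E=\{i:r_i>p_i\}$, and define $s,t,w_j$ from $E$ as before. The deviation is $s-p(E)$, so we may assume $s>D$. Let $a=\beta\rho^*/2$, so that $a\le m_-/2\le27D/8\le9/8$.

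Choose $i\in E$ minimizing $\psi(x_i)$. For $j\notin E$ we again have $x_i>x_j$, and so $\psi(x_j)-\psi(x_i)\le a(s+q_j-tw_j)$. By (A2),
$$\ell(s)-\ell(p(E))\le as+\ln\sum_{j\notin E}w_je^{a(q_j-tw_j)}.$$
The sum is convex and nondecreasing in $(q_j)_{j\notin E}$. Over nonnegative vectors with total at most $1$, it is therefore largest at a unit vector. Hence
$$\ell(s)-\ell(p(E))\le K(s):=as+\ln\max_{0\le w\le1}\left[1-w+we^{a(1-tw)}\right].$$
The function $K$ is nondecreasing in $s$.

Suppose $s\ge16/27$. Then $tw\le11/27$, and the derivative of the bracket in $w$ is
$$e^{a(1-tw)}(1-atw)-1\ge e^{16a/27}\left(1-\frac{11a}{27}\right)-1\ge0.$$
For the last inequality, note that $16a/27+\ln(1-11a/27)$ is concave in $a$. It vanishes at $a=0$ and equals $\frac23+\ln\frac{13}{24}>0$ at $a=9/8$. The maximum is thus at $w=1$, and $K(s)=2as\le m_-s\le\varphi(s-D)$.

If instead $s<16/27$, then $K(s)\le K(16/27)=32a/27\le4D\le\varphi(s-D)$.

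In both cases $p(E)\ge s-D$. The QMSR is therefore feasible.

**Step 3: optimality and uniqueness.** Let $X$ be feasible with $\rho_{\min}(X)\ge\rho^*$. For $0<s<1$, write $[s]=se_1+(1-s)e_2$ and $g(s)=X_1([s])-X_2([s])$. Integrating the depth along interior segments parallel to this edge, and passing to the limit, gives
$$g(s)-g(s')\ge\rho_{\min}(X)\,(s-s')\qquad\text{for }s>s'.\tag{A7}$$
Put $h(s)=g(s)-g(0+)$, which may be infinite. Then $h(s)\ge\rho_{\min}(X)s\ge\rho^*s$.

For a move from $[s']$ to $[s]$ with $s>s'$, properness gives $sx_1+(1-s)x_2\ge0\ge s'x_1+(1-s')x_2$. Together with (A7), this implies $x_1\ge0\ge x_2$.

Choose a bounded, odd, continuously differentiable $\chi$ with $0\le\chi'\le1$ and $\chi(z)=z$ for $|z|\le\rho^*$. For the move above,
$$\chi(x_1)-\chi(x_2)\ge\min\{g(s)-g(s'),\rho^*\}.$$
Let $\kappa=\alpha$ if $\rho^*=m_+/\alpha$, and let $\kappa=-\beta$ otherwise. The agent with $\psi=\kappa\chi$ belongs to $\mathcal U(\alpha,\beta)$, and her reports solve (A2).

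Fix numbers $\bar p\in(D,1)$ and $\bar q\in(0,\bar p-D)$. Take interior beliefs tending to $[\bar p]$ and interior estimates tending to $[\bar q]$. Since $\psi$ is bounded, the ratios $r_i/p_i$ stay bounded above and away from zero. A subsequence of the reports thus converges to some $[\bar r]$ with $0<\bar r<1$.

Feasibility gives $|\bar r-\bar p|\le D$, so $\bar r>\bar q$. In the limit, the first two coordinates of (A2) give
$$\frac{\ell(\bar p)-\ell(\bar r)}\kappa\ge\min\{g(\bar r)-g(\bar q),\rho^*\}.$$
Now let $\bar q\downarrow0$. The numbers $\bar r$ stay in a compact subset of $(0,1)$, again because $\psi$ is bounded. Any limit point $r$ satisfies $|r-\bar p|\le D$ and
$$\frac{\ell(\bar p)-\ell(r)}\kappa\ge\min\{h(r),\rho^*\}\ge\rho^*r.\tag{A8}$$

If $\kappa=\alpha$, take $\bar p=s_++D$. Then $r\ge s_+$, so the left side of (A8) is at most $\varphi(s_+)/\alpha=\rho^*s_+$. Hence $r=s_+$, and equality holds throughout (A8).

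If $\kappa=-\beta$, take $\bar p=s_-$, which exceeds $D$ by Lemma 4(ii). Then $r\le s_-+D$, while (A8) gives
$$\ell(r)-m_-r\ge\ell(s_-)=\ell(s_-+D)-m_-(s_-+D).$$
The function $\ell(z)-m_-z$ is strictly increasing, because $m_-\le9/4<4$. Hence $r=s_-+D$, and equality again holds throughout (A8).

In either case, $h(r)=\rho^*r$ for some $r\in[\frac12,1)$. This forces $\rho_{\min}(X)=\rho^*$, which proves optimality.

By (A7), it also forces $g$ to have slope $\rho^*$ on $(0,\frac12]$. Exchanging outcomes 1 and 2 gives the same slope on $[\frac12,1)$. When $n=2$, this says that $\rho^X\equiv\rho^*$, so $X$ is the QMSR with $b=\rho^*/4$. □
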